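# Graphical Approximation of Monotone Set-Valued Weak Vector Variational Inequalities by Single-Valued Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, we determine when the mapping $T$ of a cone-monotone set-valued weak vector variational inequality, with compact graph and convex values, is a graphical limit of single-valued cone-monotone mappings on varying compact sets. The criterion is linear-algebraic and holds for every closed convex ordering cone with nonempty interior. We then take the nonnegative orthant and let $T$ be a product of everywhere defined maximal monotone operators. Put $r(x)=\min_{u\ne0}\dim\langle T(x),u\rangle$. Smooth monotone approximations exist if and only if $r\le1$ everywhere. Where $r(x)\ge2$, the least possible codimension in $T(x)$ of the value of a graphical limit is exactly $r(x)-1$. Consequences for the Painlevé-Kuratowski convergence of solution sets are derived, and some examples are given.

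## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and the stability of their solution sets has been studied extensively. In [2], Fang, Li, and Teo considered the set-valued weak vector variational inequality (SWVVI) under a sequence of perturbations $(T_n,K_n)$ of its data $(T,K)$, without assuming that the feasible sets are convex. They obtained upper convergence of the solution sets from outer graphical convergence of $T_n$. For lower convergence they used a hypothesis $(H_g)$ on the gap functions, together with inner *continuous* convergence of $T_n$.

This last assumption excludes a basic perturbation, the replacement of a set-valued mapping by single-valued ones, since an inner continuous limit of single-valued mappings has at most one value at each point. Graphical convergence is the appropriate notion here. It was used for scalar problems by Lignola and Morgan [3]. In the scalar case, monotonicity can be kept, because every maximal monotone operator is the graphical limit of its Yosida approximations (see [4, 5]). Further results on approximations and graphical limits of one operator are due to Fitzpatrick and Phelps [6], Adly, Attouch, and Rockafellar [7], and Furuya, Korolev, and Yaguchi [8]. Bianchi, Konnov, and Pini [9] treated approximating sequences for vector problems by scalarization.

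This leads to a question that we have not seen in the literature: *is every monotone (SWVVI) a graphical limit of single-valued monotone problems, and if not, how much of it can be reached?* The scalar results do not settle it, because the components of $T_n$ must take prescribed values at the *same* point. We answer it in finite dimensions.

* For any ordering cone, let $T$ be cone-monotone with compact graph and convex values. Theorem 3.5 gives a necessary and sufficient condition for $T$ to be such a limit, when the compact domains are allowed to vary. The condition involves only the linear spaces parallel to the values of $T$.
* For the orthant, let $T$ be a product of everywhere defined maximal monotone operators, not necessarily subdifferentials. Theorem 4.1 gives the exact largest dimension of a value of a graphical limit. One sequence of smooth mappings attains it at all points.
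* For these products, componentwise approximation suffices on convex feasible sets, in the sense that $(H_g)$ is equivalent to convergence of the solution sets (Theorem 5.1). On nonconvex sets it does not suffice. If the dimension is at least three and three components have strictly convex bodies as values at one point, every approximating sequence loses a strict solution of some linearly perturbed four-point problem (Theorem 5.2).

Section 2 fixes the notation. Section 3 proves the criterion, Section 4 proves the dimension formula, and Section 5 deals with solution sets.

## 2. Preliminaries

Let $X=\mathbb R^d$, $Y=\mathbb R^m$, and $L=L(X,Y)$, all with Euclidean norms. We write $\langle t,x\rangle$ for the value of $t\in L$ at $x$, a dot for inner products, and $B$ for a closed unit ball. Let $C\ne Y$ be a closed convex cone, and fix $e\in\operatorname{int}C$. For a nonempty compact $K\subset X$ and $T:K\to2^L$, the solution set of (SWVVI) is
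$$I(T,K)=\{x\in K\mid \exists t\in T(x):\ \langle t,y-x\rangle\notin-\operatorname{int}C\ \ \forall y\in K\}.$$

Limits of sets are taken in the sense of Painlevé-Kuratowski. Graphical limits, inner limits, and outer limits of mappings are the corresponding limits of their graphs. Every sequence of graphs has a convergent subsequence, possibly with empty limit [5, Theorem 4.18]. The *direction space* of a nonempty convex set $A$ is $\operatorname{span}(A-A)$.

**Definition 2.1.** A mapping $T$ is *$C$-monotone* if $\langle t-t',x-x'\rangle\in C$ for all $(x,t),(x',t')\in\operatorname{gph}T$.

When $C=\mathbb R^m_+$, we identify $t\in L$ with its rows $(t_1,\dots,t_m)\in X^m$. Then $C$-monotonicity means that every component is monotone. We need two standard facts.

**Lemma 2.2.** *Suppose that finitely many pairs $(x_j,p_j)\in X\times X$ satisfy $(p_j-p_k)\cdot(x_j-x_k)>0$ for $j\ne k$. Then there is a monotone $C^\infty$ mapping $F:X\to\operatorname{conv}\{p_j\}$ with $F(x_j)=p_j$ for all $j$.*

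*Proof.* For small $\rho$, the mapping equal to $p_j$ on $x_j+\rho B$ is monotone. By the Debrunner-Flor theorem [10] and Zorn's lemma, a monotone mapping with values in a compact convex set has a monotone extension to $X$ with values in that set. The extension is continuous almost everywhere (see [5, Chapter 12]). Convolve it with a nonnegative mollifier supported in $\rho B$. □

**Lemma 2.3.** *Let $M$ be maximal monotone with domain $X$, and let $F_n:X\to X$ be monotone with $\operatorname{gph}M\subset\liminf\operatorname{gph}F_n$. Then $F_n\to M$ graphically, and $\{F_n(x_n)\}$ is bounded whenever $\{x_n\}$ is bounded.*

*Proof.* Each point of $\limsup\operatorname{gph}F_n$ is monotonically related to $\operatorname{gph}M$, and so belongs to it. Suppose that, along a subsequence, $x_n\to x$, $|F_n(x_n)|\to\infty$, and $F_n(x_n)/|F_n(x_n)|\to u$. Monotonicity gives $u\cdot(x-y)\ge0$ for all $y\in X$, which is impossible. □

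## 3. Graphical limits of single-valued monotone mappings

A single-valued approximation has to spread the elements of $T(x)$ over distinct points near $x$. This suggests the following notion.

**Definition 3.1.** A set $A\subset L$ is *resolvable* if, for every finite $Z\subset A$ and every $\varepsilon>0$, there is an injection $\varphi:Z\to X$ such that
$$\operatorname{dist}\big(\langle s-s',\varphi(s)-\varphi(s')\rangle,C\big)\le\varepsilon|\varphi(s)-\varphi(s')|\qquad\forall s,s'\in Z.\tag{3.1}$$

Resolvability passes to subsets, translates, positive multiples, and inner limits. The range of a single-valued $C$-monotone mapping is resolvable, as one sees by choosing preimages. Hence *every value of a graphical inner limit of single-valued $C$-monotone mappings is resolvable.*

**Theorem 3.2.** *A nonempty convex set $A\subset L$ is resolvable if and only if its direction space $V$ has the following property:*

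**(P)** *for every nonzero subspace $W\subset V$, there is a nonzero linear mapping $Q:W\to X$ with $\langle s,Qs\rangle\in C$ for all $s\in W$.*

*Proof.* Every finite subset of $V$ is positively homothetic to a subset of $A$. So $A$ is resolvable if and only if $V$ is.

Assume (P). Starting from $W_0=V$, choose $Q_j:W_j\to X$ as in (P) and put $W_{j+1}=\ker Q_j$, until the zero space is reached. Extend each $Q_j$ linearly to $V$, and let $\varphi=\sum_j\delta^jQ_j$. For $s\in W_j\setminus W_{j+1}$, we have $\delta^{-j}\varphi(s)\to Q_js\ne0$ as $\delta\downarrow0$. Thus, on a given finite set, $\varphi$ is injective and satisfies (3.1) for small $\delta$.

Conversely, suppose that a nonzero subspace $W$ is resolvable but admits no mapping $Q$. Identify $W$ isometrically with $\mathbb R^k$. For $u\in X\setminus\{0\}$, consider the closed convex cone
$$C_u=\{s\in W\mid\langle s,u\rangle\in C\}.$$
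No $C_u$ contains a half-space $\{s\mid\zeta\cdot s\ge0\}$ with $\zeta\ne0$, since otherwise $Qs=(\zeta\cdot s)u$ would be admissible. It follows that there is $\theta\in(0,1)$ such that
$$\zeta+\theta B\not\subset C_u\qquad\text{whenever }|\zeta|=|u|=1.\tag{3.2}$$
Indeed, if (3.2) failed for $\theta$ arbitrarily near $1$, compactness would give a cone $C_u$ containing some $\zeta+B$ with $|\zeta|=1$, and hence a half-space.

*Step 1: an exact solution of (3.1) on $\mathbb Q^k$.* Let $Z_0$ consist of $0$, the standard basis vectors, and their negatives. Exhaust $\mathbb Q^k$ by increasing finite sets $Z_n\supset Z_0$, and choose injections $\varphi_n$ on $Z_n$ satisfying (3.1) with $\varepsilon=1/n$. By injectivity, we may translate and rescale so that $\varphi_n(0)=0$ and $\max_{Z_0}|\varphi_n|=1$.

Pass to a diagonal subsequence. We obtain a set $G\supset Z_0$ on which $\varphi_n$ converges to a nonconstant mapping $\varphi$, while for $s\in\mathbb Q^k\setminus G$,
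$$|\varphi_n(s)|\to\infty,\qquad\varphi_n(s)/|\varphi_n(s)|\to u(s).$$
For such $s$, (3.1) yields $s-G\subset C_{u(s)}$, and hence $s-\overline{\operatorname{conv}}\,G\subset C_{u(s)}$.

Suppose that $\rho B\subset\overline{\operatorname{conv}}\,G$. By (3.2), every rational $s\notin G$ has $|s|>\rho/\theta$. So $G$ contains all rational points of $(\rho/\theta)B$, and $(\rho/\theta)B\subset\overline{\operatorname{conv}}\,G$. Starting from $\rho=k^{-1/2}$ and iterating, we get $G=\mathbb Q^k$. Therefore
$$\langle s-s',\varphi(s)-\varphi(s')\rangle\in C\qquad\forall s,s'\in\mathbb Q^k.\tag{3.3}$$

*Step 2: linearization.* The mapping $\varphi$ is bounded on bounded sets. Otherwise there are $s_n\to s$ with $|\varphi(s_n)|\to\infty$ and $\varphi(s_n)/|\varphi(s_n)|\to u$, and (3.3) gives $C_u=W$.

Thus a subsequence of the step functions $s\mapsto\varphi(\lfloor ns\rfloor/n)$ converges weak\* on bounded sets to some $\Phi\in L^\infty_{\rm loc}(W,X)$. As $C$ is closed and convex, (3.3) implies that, for each $s_0\in\mathbb Q^k$ and $w\in W$,
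$$\langle s-s_0,\Phi(s)-\varphi(s_0)\rangle\in C,\qquad\langle w,\Phi(s+w)-\Phi(s)\rangle\in C\qquad\text{for a.e. }s.$$
If $\Phi$ were almost everywhere equal to a constant $b$, we could choose $s_0$ with $u=b-\varphi(s_0)\ne0$. The first relation would then give $C_u=W$. So $\Phi$ is not constant, and some mollification of $\Phi$ has a nonzero derivative $Q$ at some point.

The second relation holds everywhere for the mollification. Replace $w$ by $\tau w$, divide by $\tau^2$, and let $\tau\downarrow0$. We obtain $\langle w,Qw\rangle\in C$ for all $w\in W$, a contradiction. □

**Remark 3.3.** The first part of the proof uses only one chain $W_0\supset W_1\supset\cdots$. Hence (P) can be tested by searching for at most $\dim V$ mappings $Q_j$ in succession, and the choices made do not affect the outcome. For polyhedral $C$, each search asks for a nonzero solution of a system of linear matrix inequalities.

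**Lemma 3.4.** *Let $T$ be $C$-monotone with resolvable values, let $\Gamma\subset\operatorname{gph}T$ be finite, and let $\varepsilon>0$. To each $\gamma=(x,t)\in\Gamma$ one can assign $(x_\gamma,t_\gamma)$ with $|x_\gamma-x|\le\varepsilon$ and $|t_\gamma-t|\le\varepsilon$ so that*
$$\langle t_\gamma-t_{\gamma'},x_\gamma-x_{\gamma'}\rangle\in\operatorname{int}C\qquad\forall\gamma\ne\gamma'.$$

*Proof.* Put $\sigma=\varepsilon/(|\Gamma||e|)$, and choose $\eta>0$ with $\sigma e+\eta B\subset\operatorname{int}C$. On each fiber of $\Gamma$, take an injection $\varphi_x$ satisfying (3.1) with tolerance $\eta$. Set $x_\gamma=x+\delta\varphi_x(t)$. For small $\delta>0$, these points are distinct, $|x_\gamma-x|\le\varepsilon$, and
$$\operatorname{dist}(\langle t-t',x_\gamma-x_{\gamma'}\rangle,C)\le\eta|x_\gamma-x_{\gamma'}|.$$
This follows from (3.1) within a fiber, and from $C$-monotonicity between different fibers.

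Let $\psi(y)=\sum_\gamma(y-x_\gamma)/|y-x_\gamma|$, with $0/0=0$. Each summand is monotone. Keeping only the summand indexed by $\gamma$, we get
$$(\psi(x_\gamma)-\psi(x_{\gamma'}))\cdot(x_\gamma-x_{\gamma'})\ge|x_\gamma-x_{\gamma'}|.$$
So the mappings defined by $\langle t_\gamma,y\rangle=\langle t,y\rangle+\sigma(\psi(x_\gamma)\cdot y)e$ have the required properties. □

**Theorem 3.5.** *Suppose that $T:K\to2^L$ is $C$-monotone and has a compact graph and nonempty convex values. Then the following are equivalent:*

(i) *there are compact sets $K_n\to K$ and uniformly bounded single-valued $C$-monotone mappings $T_n:K_n\to L$ converging graphically to $T$;*

(ii) *$T$ is contained in the graphical inner limit of some sequence of single-valued $C$-monotone mappings;*

(iii) *for every $x\in K$, the direction space of $T(x)$ has property* (P).

*Proof.* Clearly (i) implies (ii). Under (ii), every $T(x)$ is resolvable, so Theorem 3.2 gives (iii). Under (iii), apply Theorem 3.2 and Lemma 3.4 to a finite $1/n$-net of $\operatorname{gph}T$, with $\varepsilon=1/n$. The resulting pairs form the graph of a mapping $T_n$ on a finite set $K_n$, and (i) holds. □

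For a product $V=V_1\times\dots\times V_m$ of subspaces of $X$, put
$$r(V)=\min_{u\ne0}\dim\langle V,u\rangle=\min_{u\ne0}\#\{i\mid u\notin V_i^\perp\}.$$

**Corollary 3.6.** (i) *A subspace $V\subset L$ is resolvable if $\langle V,u\rangle\subset\mathbb Rc$ for some $u\ne0$ and $c\in C$.*

(ii) *For $C=\mathbb R^m_+$, a product subspace $V$ is resolvable if and only if $r(V)\le1$.*

*Proof.* (i) Write $\langle s,u\rangle=\ell(s)c$ with $\ell$ linear. On a nonzero subspace $W\subset V$, take $Qs=\ell(s)u$ if $\ell|_W\ne0$. Otherwise take any nonzero linear mapping into $\mathbb Ru$.

(ii) Sufficiency follows from (i). For necessity, let $Qs=\sum_kQ_ks_k$ be given by (P) for $W=V\neq\{0\}$, and fix $k$ with $Q_k\ne0$. For $i\ne k$, we have $s_i\cdot(Q_is_i+Q_ks_k)\ge0$ for all $s_i\in V_i$ and $s_k\in V_k$. Hence the range of $Q_k$ is orthogonal to $V_i$, and $r(V)\le1$. □

**Example 3.7.** Let $d=m=2$, $C=\mathbb R^2_+$, $K=\{0\}$, and $T(0)=\{(p,-Dp)\mid|p|\le1\}$. We look for matrices $Q$ with $p\cdot Qp\ge0\ge Dp\cdot Qp$ for all $p$.

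If $D$ is the identity, a rotation through a right angle is admissible and injective, so (P) holds. If $D=\operatorname{diag}(1,2)$, the inequalities force $Q_{11}=Q_{22}=0$ and $Q_{12}+Q_{21}=Q_{12}+2Q_{21}=0$. Hence $Q=0$, and $T$ has no single-valued $C$-monotone approximation.

## 4. The dimension of the graphical limits

In this section, $C=\mathbb R^m_+$ and
$$T(x)=T^1(x)\times\dots\times T^m(x),\quad\text{where each }T^i\text{ is maximal monotone with domain }X.\tag{4.1}$$
These are exactly the maximal $C$-monotone mappings with domain $X$. Their values are convex and compact.

An *approximating sequence* for $T$ is a sequence of continuous $C$-monotone mappings $T_n:X\to L$ such that $T_n^i\to T^i$ graphically for each $i$. Componentwise Yosida approximation is an example. For every approximating sequence, the graphical outer limit is contained in $T$. Put
$$r(x)=\min_{u\ne0}\dim\langle T(x),u\rangle,\qquad k(x)=\dim T(x)-\max\{r(x)-1,0\}.$$

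**Theorem 4.1.** *Let $T$ be as in (4.1).*

(i) *If $S$ is the graphical inner limit of an approximating sequence, then each $S(x)$ can be covered by $O(\delta^{-k(x)})$ balls of radius $\delta$ as $\delta\downarrow0$. In particular, its Hausdorff dimension is at most $k(x)$.*

(ii) *Some approximating sequence of $C^\infty$ mappings has a graphical limit $S$ such that, for every $x$, the set $S(x)$ contains a convex set of dimension $k(x)$, and $S(x)=T(x)$ if $r(x)\le1$.*

(iii) *$T$ is a graphical limit of single-valued $C$-monotone mappings if and only if $r(x)\le1$ for all $x$. They can then be chosen of class $C^\infty$ on $X$.*

The main work is in (i), which rests on the next proposition. Its proof uses the enlargement of a monotone operator introduced by Burachik, Iusem, and Svaiter [11]. The selection argument is modeled on the coverings of convex bodies by Ewald, Larman, and Rogers [12] and on the coverings by sections of convex functions of Caffarelli and Gutiérrez [13]. Since our mappings need not be gradients, we also use an estimate of Korn type to split off skew-symmetric parts.

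Put $\omega_R(x)=\sqrt{R^2+|x|^2}$. In the proposition and its proof, $c$ denotes positive constants depending only on $d$, $m$, and $|\Lambda|$.

**Proposition 4.2.** *Let $F_1,\dots,F_m:X\to3B$ be continuous and monotone, let $F=\sum F_i$, and suppose that $F-\nabla\omega_R$ is monotone for some $R>0$. Let $\Lambda\subset[1,2]^m$ be finite, and put $F_\lambda=\sum\lambda_iF_i$. Then there are ellipsoids $E_\lambda(x,h)$ centered at $0$, for $\lambda\in\Lambda$, $x\in X$, and $h>0$, with the following properties.*

(a) *$E_\lambda(x,2h)\subset cE_\lambda(x,h)$. For fixed $x$, the diameter of $E_\lambda(x,h)$ tends to $0$ as $h\downarrow0$, and $E_\lambda(x,h)\supset d^{-1}B$ for large $h$.*

(b) *For every finite $D\subset X$ and every $h:D\to(0,\infty)$, there is $D_0\subset D$ such that*
$$\sum_{x\in D_0}\max_{\lambda\in\Lambda}\operatorname{vol}E_\lambda(x,h(x))\le c,$$
*and each $x'\in D$ can be assigned to some $x\in D_0$ with $F_\lambda(x')-F_\lambda(x)\in cE_\lambda(x,h(x))$ for all $\lambda\in\Lambda$.*

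*Proof. Step 1: normalization.* Fix $(x,h)$, and let
$$G(x,h)=\{p\in X\mid(F(y)-p)\cdot(y-x)\ge-h\ \ \forall y\in X\}.$$
This is a closed convex subset of $3mB$ containing $F(x)$. Since $F-\nabla\omega_R$ is monotone, it also contains the translate by $F(x)-\nabla\omega_R(x)$ of the $h$-subdifferential
$$\partial_h\omega_R(x)=\{w\in B\mid\omega_R(x)-R\sqrt{1-|w|^2}-w\cdot x\le h\}.$$
The latter set has nonempty interior and equals $B$ for large $h$. By John's ellipsoid theorem, there are an invertible matrix $M$ and $\beta\in X$ with
$$F(x)+M(\beta+B)\subset G(x,h)\subset F(x)+M(\beta+dB).\tag{4.2}$$
In particular, $|\beta|\le d$, and $MB\supset d^{-1}B$ for large $h$.

Introduce the variable $v$ by $y=x+hM^{-\top}v$, and put
$$f_i(v)=M^{-1}(F_i(y)-F_i(x)),\qquad f=\sum f_i,\qquad q(v)=(f(v)-\beta)\cdot v.$$
The $f_i$ are monotone and vanish at $0$. Moreover, $F(x)+Mw\in G(x,h)$ if and only if $(f(v)-w)\cdot v\ge-1$ for all $v$. So the first inclusion in (4.2) gives
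$$q(v)\ge|v|-1.\tag{4.3}$$

Let $Z=\{v\in B\mid f(v)\cdot v\le1\}$ and $\kappa=1/(6d^2)$. We claim that
$$\kappa B\subset\operatorname{conv}Z.\tag{4.4}$$
Let $|u|=1$. Since $\beta+2du\notin\beta+dB$, there is $v$ with $q(v)<2d\,u\cdot v-1$. By (4.3), $|v|<2d\,u\cdot v$. We also have $0\le f(v)\cdot v<3d|v|-1$. Hence $v'=v/(3d|v|)$ lies between $0$ and $v$, and monotonicity gives $f(v')\cdot v'\le1$. Thus $v'\in Z$ and $u\cdot v'>\kappa$. As $Z$ is compact, (4.4) follows.

*Step 2: skew-symmetric parts.* Let $v,v'\in Z$. By (4.4), $-\kappa(v+v')/2\in\operatorname{conv}Z$. So there is a finitely supported probability measure $\nu$ on $Z$ with mean $0$ and with mass at least $\kappa/4$ at each of $v$ and $v'$. Then
$$\sum_i\iint(f_i(z)-f_i(z'))\cdot(z-z')\,d\nu(z)\,d\nu(z')=2\int f(z)\cdot z\,d\nu(z)\le2.$$
All the integrands are nonnegative, and $0\le f_i(z)\cdot z\le1$ on $Z$. It follows that
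$$|f_i(v)\cdot v'+f_i(v')\cdot v|\le c\qquad\forall v,v'\in Z.\tag{4.5}$$

By (4.4) and multilinearity, there are $z_1,\dots,z_d\in Z$ with $|\det(z_1,\dots,z_d)|\ge\kappa^d$. Define matrices $J_i$ by $J_iz_j=f_i(z_j)$. Then (4.5) gives $|J_i+J_i^\top|\le c$, and $|f_i(v)+J_i^\top v|\le c$ on $Z$. Hence, with $A_i=(J_i-J_i^\top)/2$, the monotone mappings $\bar f_i=f_i-A_i$ are bounded by $c$ on $Z$.

For arbitrary $v\in X$ and $z\in Z$, monotonicity now gives
$$\bar f_i(v)\cdot z\le\bar f_i(v)\cdot v+\bar f_i(z)\cdot(z-v)\le f(v)\cdot v+c(1+|v|).$$
Together with (4.3) and (4.4), this yields
$$N(y):=1+|v|+\sum_i|\bar f_i(v)|\le c\,(q(v)+2).\tag{4.6}$$
Note that $N(x)=1$.

*Step 3: the ellipsoids.* Put $A_\lambda=\sum\lambda_iA_i$, $\bar f_\lambda=\sum\lambda_i\bar f_i$, and
$$E_\lambda=E_\lambda(x,h)=M(\mathrm{Id}+A_\lambda)B.$$
By skew-symmetry, $|(\mathrm{Id}+A_\lambda)^\top w|^2=|w|^2+|A_\lambda w|^2$. So $E_\lambda$ contains both $MB$ and $MA_\lambda B$. For all $y,y'$, we obtain
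$$F_\lambda(y)-F_\lambda(x)\in cN(y)E_\lambda,\qquad(F_\lambda(y)-F_\lambda(y'))\cdot(y-y')\le chN(y)N(y').\tag{4.7}$$

For a small constant $\gamma\in(0,1)$, let $P_\lambda=F_\lambda(x)+M\beta+\gamma E_\lambda$. Write a point $p\in P_\lambda$ as $F_\lambda(x)+M(\beta+w+A_\lambda w)$ with $|w|\le\gamma$, and put $y_p=x+hM^{-\top}w$. Using skew-symmetry and $\lambda_i\ge1$, we find
$$h^{-1}(F_\lambda(y)-p)\cdot(y-y_p)=(\bar f_\lambda(v)-\beta-w)\cdot(v-w)\ge q(v)-c\gamma N(y).$$
By (4.6), we can fix $\gamma$, depending only on $d$ and $m$, so that
$$N(y)\le c\big(2+h^{-1}(F_\lambda(y)-p)\cdot(y-y_p)\big)\qquad\forall y\in X,\ p\in P_\lambda.\tag{4.8}$$
Hence $F_\lambda-p$ points outward on large spheres about $y_p$, and it has a zero by Brouwer's theorem. Applying (4.8) at this zero, we get
$$P_\lambda\subset F_\lambda(\{N\le c\})\subset6mB.\tag{4.9}$$

*Step 4: proof of (a).* The assertion for large $h$ follows from $E_\lambda\supset MB$. If $N(y)\le c$, then (4.7) gives $(\nabla\omega_R(y)-\nabla\omega_R(x))\cdot(y-x)\le ch$. Since $\omega_R$ is strictly convex, the sets $\{N\le c\}$ shrink to $x$ as $h\downarrow0$. By (4.9) and continuity, $\operatorname{diam}E_\lambda\to0$.

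Mark the objects associated with $(x,2h)$ by a tilde. Both $F(x)$ and $F(x)+M\beta$ belong to $G(x,2h)$, so $M\beta\in2d\tilde MB$. If $\tilde N(y)\le c$, this and (4.7) give
$$hq(v)=(F(y)-F(x))\cdot(y-x)-M\beta\cdot(y-x)\le ch.$$
Thus $N(y)\le c$ by (4.6). Now (4.9) and (4.7) show that $\tilde P_\lambda\subset F_\lambda(x)+cE_\lambda$. Taking differences, we get $\tilde E_\lambda\subset cE_\lambda$.

*Step 5: proof of (b).* Split $D$ into $|\Lambda|$ classes according to a weight $\lambda$ that maximizes $\operatorname{vol}E_\lambda(x,h(x))$. It suffices to treat one class.

Let $P^\circ(x)$ be the ellipsoid $P_\lambda$ associated with $(x,h(x))$, shrunk by the factor $1/2$ about its center. Go through the class in order of decreasing $h$, and keep $x$ if $P^\circ(x)$ misses the ellipsoids of all points kept earlier. The ellipsoids of the kept points are disjoint subsets of $6mB$, which proves the volume bound. Each kept point is assigned to itself.

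If $x'$ is discarded, there are a kept point $x$ with $h=h(x)\ge h(x')$ and a point $p\in P^\circ(x)\cap P^\circ(x')$. Use primes for the objects associated with $x'$. The vector $b=F_\lambda(x')-p$ lies in $cE'_\lambda$, so $p-\theta b\in P'_\lambda$ for a constant $\theta>0$. By (4.9), $p-\theta b=F_\lambda(y)$ for some $y$ with $N'(y)\le c$.

Now (4.7) for $x'$ and (4.8) for $x$ give, respectively,
$$(1+\theta)\,b\cdot(x'-y)\le ch,\qquad\theta\,b\cdot(y-y_p)\le2h.$$
Hence $(F_\lambda(x')-p)\cdot(x'-y_p)\le ch$, and (4.8) yields $N(x')\le c$. Since $N$ does not depend on the weight, (4.7) gives the required inclusion for every weight in $\Lambda$. □

Next, fix a product subspace $V$ with $r=r(V)\ge1$. Define $\pi_\lambda:V\to X$ by $\pi_\lambda s=\sum\lambda_is_i$. A finite subset of $[1,2]^m$ is called *determining* if no nonzero polynomial of degree at most $d$ vanishes on it.

**Lemma 4.3.** *Let $\Lambda'$ and $\Lambda''$ be determining. There is $\sigma>0$ with the following property. For any unit vectors $u_\lambda\in X$, $\lambda\in\Lambda'$, there is $\mu\in\Lambda''$ such that the linear mapping*
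$$\Psi(s)=\big(\pi_\mu s,\ (u_\lambda\cdot\pi_\lambda s)_{\lambda\in\Lambda'}\big),\qquad s\in V,$$
*has at least $d+r-1$ singular values that are at least $\sigma$.*

*Proof.* We have $\pi_\lambda^*u=(\lambda_i\Pi_iu)_i$, where $\Pi_i$ is the orthogonal projection onto $V_i$. For positive $\lambda$, the range $U_\lambda$ of $\pi_\lambda^*$ has dimension $d$, and its nonzero elements have at least $r$ nonzero components.

We first show that if a subspace $H\subset V$ satisfies $\dim(H\cap U_\lambda)\ge j\ge1$ on a determining set, then
$$\dim H\ge r+j-1.\tag{4.10}$$
The hypothesis says that the mapping $X\to V/H$ induced by $\pi_\lambda^*$ has rank at most $d-j$. Its minors are polynomials in $\lambda$ of degree at most $d$, so the hypothesis holds for all positive $\lambda$. With $U=U_{(1,\dots,1)}$ and $D_\tau s=(\tau^is_i)_i$, we get $\dim(D_\tau H\cap U)\ge j$ for all $\tau>0$.

Choose a basis of $H$ in block echelon form. In each basis vector keep only the first nonzero component. This gives linearly independent vectors $b_1,\dots,b_l\in V$, where $l=\dim H$. As $\tau\downarrow0$, the spaces $D_\tau H$ converge to the span of these vectors, which therefore meets $U$ in dimension at least $j$. So some nonzero element of $U$ is a combination of $b_j,\dots,b_l$. It has at most $l-j+1$ nonzero components, and (4.10) follows.

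Now take $H=\operatorname{span}\{\pi_\lambda^*u_\lambda\mid\lambda\in\Lambda'\}$. Applying (4.10) on $\Lambda'$ gives $\dim H\ge r$. Choose $\mu\in\Lambda''$ minimizing $j=\dim(H\cap U_\mu)$. Then $\operatorname{rank}\Psi=d+\dim H-j\ge d+r-1$, where we apply (4.10) on $\Lambda''$ if $j\ge1$.

Thus the maximum over $\mu$ of the $(d+r-1)$th largest singular value is a positive continuous function of $(u_\lambda)$. By compactness it has a positive minimum. □

**Proposition 4.4.** *There is a constant $c$, depending only on $V$, such that for $0<\delta\le1/d$ every resolvable $\delta$-separated set $A\subset V\cap B$ has at most $c\,\delta^{-(\dim V-r+1)}$ points.*

*Proof.* The set $A$ is finite. Apply Lemma 3.4 to $\Gamma=\{0\}\times A$ with $\varepsilon=\delta/2$, and apply Lemma 2.2 to each component. Then add $\nabla\omega_R$, with $R$ large, to the first component. We obtain mappings $F_i$ as in Proposition 4.2 and distinct points $x_s$, $s\in A$, with $|F_i(x_s)-s_i|\le\delta$. Let $D=\{x_s\mid s\in A\}$.

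Let $n_0$ be the dimension of the space of polynomials of degree at most $d$ on $\mathbb R^m$. Fix, independently of $A$ and $\delta$, a set $\Lambda\subset[1,2]^m$ of $2n_0-1$ points in general position, so that any $n_0$ of them form a determining set.

For $x\in D$, let $h(x)$ be the least integer power of $2$ for which at least $n_0$ of the ellipsoids $E_\lambda(x,h)$ contain $\delta B$. It exists by Proposition 4.2(a). At the level $h(x)/2$, at least $n_0$ of the ellipsoids do not contain $\delta B$. Using (a) again, we obtain determining sets $\Lambda',\Lambda''\subset\Lambda$, depending on $x$, such that:

* for $\lambda\in\Lambda'$, the ellipsoid $E_\lambda(x,h(x))$ has width at most $c\delta$ in some unit direction $u_\lambda$;
* for $\mu\in\Lambda''$, the ellipsoid $E_\mu(x,h(x))$ contains $\delta B$.

Take $D_0$ from Proposition 4.2(b). Fix $x=x_s\in D_0$, and choose $\mu$ and $\Psi$ by Lemma 4.3. There are only finitely many pairs $(\Lambda',\Lambda'')$, so $\sigma$ can be taken to depend only on $V$. If $x_{s'}$ is assigned to $x$, then
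$$\pi_\mu(s'-s)\in cE_\mu(x,h(x)),\qquad|u_\lambda\cdot\pi_\lambda(s'-s)|\le c\delta\quad\forall\lambda\in\Lambda'.$$
Since $E_\mu(x,h(x))\supset\delta B$, the corresponding points $\Psi(s')$ are covered by at most $c\delta^{-d}\operatorname{vol}E_\mu(x,h(x))$ balls of radius $\delta$.

The preimage in $V\cap B$ of one such ball lies in a box with $d+r-1$ sides of length $2\delta/\sigma$ and all other sides of length $2$. So it contains at most $c\delta^{-(\dim V-d-r+1)}$ points of $A$. Multiplying the two bounds and summing over $D_0$ proves the assertion. □

*Proof of Theorem 4.1.* (i) The set $S(x)$ is a resolvable subset of $T(x)$. If $r(x)\le1$, the bound is trivial. Otherwise, translate and rescale, and apply Proposition 4.4 to a maximal $\delta$-separated subset.

(ii) For each $x$, choose $u$ attaining $r(x)$. The set $\langle T(x),u\rangle$ is a box $\prod_i[a_i,b_i]$ of dimension $r(x)$. Let $\Delta$ be its diagonal from $a$ to $b$, and put
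$$\Sigma(x)=\{t\in T(x)\mid\langle t,u\rangle\in\Delta\}.$$
Since $\Delta$ meets the relative interior of the box, $\Sigma(x)$ is a convex set of dimension $k(x)$. It equals $T(x)$ if $r(x)\le1$, and it projects onto every $T^i(x)$. As $b-a\in C$, it is resolvable by Corollary 3.6(i).

Enumerate a countable dense subset of $\operatorname{gph}\Sigma$. Apply Lemma 3.4 to its first $n$ points with $\varepsilon=1/n$, and then apply Lemma 2.2 to each component. This gives smooth $C$-monotone mappings $T_n:X\to L$ with $\operatorname{gph}\Sigma\subset\liminf\operatorname{gph}T_n$. By Lemma 2.3, they form an approximating sequence. Any graphically convergent subsequence has the stated properties.

(iii) Sufficiency follows from (ii), and necessity from Corollary 3.6(ii). □

**Example 4.5.** Let $d=2$, $m\ge2$, and let $T^i$ be the subdifferential of $x\mapsto|a_i\cdot x|$, where the $a_i$ are pairwise linearly independent. Then $r(x)=0$ for $x\ne0$, while $r(0)=m-1$ and $k(0)=2$. Any two of the criteria can be smoothed jointly. For every $m$, however, the limit of an approximating sequence contains at most a two-dimensional part of the $m$-dimensional box $T(0)$.

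## 5. Painlevé-Kuratowski convergence of the solution sets

Let $\xi_e(y)=\min\{\tau\mid y\in\tau e-C\}$. For single-valued $T_n$ on a compact set $K_n$, the gap function of [2] is
$$g_n(x)=\min_{y\in K_n}\xi_e(\langle T_n(x),y-x\rangle),\qquad x\in K_n.$$
It is nonpositive and vanishes exactly on $I_n=I(T_n,K_n)$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, the key hypothesis of [2] reads as follows.

$(H_g)$: for every $\varepsilon>0$ there is $\alpha>0$ such that, for all large $n$, we have $g_n(x)\le-\alpha$ whenever $x\in K_n$ and $\operatorname{dist}(x,I_n)\ge\varepsilon$.

The next result adapts the gap function argument of [2, Theorem 4.5] to the sequences constructed above. For parametric problems, the necessity of a hypothesis of this kind was shown by Zhong and Huang [14].

**Theorem 5.1.** *Let $K_n\to K$ be nonempty compact subsets of a bounded set. Suppose that one of the following holds:*

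(i) *the single-valued mappings $T_n:K_n\to L$ are uniformly bounded and converge graphically to $T:K\to2^L$;*

(ii) *$C=\mathbb R^m_+$, the $K_n$ are convex, $T$ is as in (4.1), and $\{T_n\}$ is an approximating sequence.*

*Then $\limsup I_n\subset I(T,K)$. Moreover, $I_n\to I(T,K)$ if and only if $(H_g)$ holds.*

*Proof.* In both cases, if $x_n\in K_n$, then the sequence $(x_n,T_n(x_n))$ is bounded and its cluster points lie in $\operatorname{gph}T$. The sets $K_n$ converge in the Hausdorff metric. So along any subsequence on which $(x_n,T_n(x_n))\to(x,t)$,
$$g_n(x_n)\to\min_{y\in K}\xi_e(\langle t,y-x\rangle).\tag{5.1}$$
Consequently, if $x_n\to x$ and $g_n(x_n)\to0$ along a subsequence, then $x\in I(T,K)$. This proves upper convergence. If $(H_g)$ fails, there is such a subsequence with $\operatorname{dist}(x_n,I_n)\ge\varepsilon$. Its limit is a solution outside $\liminf I_n$.

Assume $(H_g)$, and let $x\in I(T,K)$, with $t\in T(x)$ as in the definition of a solution. It suffices to find $x_n\in K_n$ with $x_n\to x$ and $g_n(x_n)\to0$. In case (i), this follows from graphical convergence and (5.1).

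In case (ii), separation gives $\lambda\in\mathbb R^m_+$ with $\lambda\cdot e=1$ and $\sum\lambda_it_i\cdot(y-x)\ge0$ for all $y\in K$. By the Hartman-Stampacchia theorem, there are $x_n\in K_n$ with
$$\Big(\sum\lambda_iT_n^i(x_n)+x_n-x\Big)\cdot(y-x_n)\ge0\qquad\forall y\in K_n.$$
Let $(x',t')$ be a cluster point of $(x_n,T_n(x_n))$. The two inequalities give
$$|x'-x|^2\le-\sum\lambda_i(t_i'-t_i)\cdot(x'-x)\le0.$$
So $x_n\to x$. Since $\xi_e(z)\ge\lambda\cdot z$ for all $z\in Y$, we have $g_n(x_n)\ge-|x_n-x|\operatorname{diam}K_n\to0$. □

Without convexity, the part of $T$ that is missed can affect the solutions. For finite $K$, call $\bar x\in K$ a *strict solution* if some $t\in T(\bar x)$ satisfies $\langle t,y-\bar x\rangle\notin-C$ for all $y\in K\setminus\{\bar x\}$. If $T_n:X\to L$ converge graphically to $T$, a strict solution can always be recovered: replace $\bar x$ in $K$ by points $x_n\to\bar x$ with $T_n(x_n)\to t$.

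**Theorem 5.2.** *Let $d,m\ge3$, $C=\mathbb R^m_+$, and let $T$ be as in (4.1). Suppose that $T^1(\bar x)$, $T^2(\bar x)$, and $T^3(\bar x)$ are strictly convex with nonempty interior. Then, for every approximating sequence $\{T_n\}$, there are $a\in L$ and a four-point set $K$ such that $\bar x$ is a strict solution for $(T-a,K)$, but*
$$\bar x\notin\liminf I(T_n-a,K_n)\qquad\text{for every sequence }K_n\to K.$$

*Proof.* Pass to a subsequence with a graphical limit $S$. Let $H$ be the projection of $S(\bar x)$ onto the first three components. It is compact. It is also resolvable for $\mathbb R^3_+$, since it lies in the inner limit of the ranges of $(T_n^1,T_n^2,T_n^3)$.

Put $A_i=T^i(\bar x)$. The normals at the smooth boundary points of a convex body span $X$. So there are smooth points $p_i\in\partial A_i$, $i\le3$, with linearly independent outer unit normals $\nu_i$.

Suppose that $H$ contained a neighborhood of $p$ in $\prod_{i\le3}\partial A_i$. Then $V=\prod_{i\le3}\nu_i^\perp$ would lie in $\liminf n(H-p)$, and so would be resolvable. But $r(V)=2$, which contradicts Corollary 3.6. Hence there is $q\in\prod_{i\le3}\partial A_i$ outside $H$, so close to $p$ that outer unit normals $v_i$ at the points $q_i$ are linearly independent.

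By strict convexity, there is $\eta>0$ such that the product of the caps
$$Z_j=\{w\in A_j\mid w\cdot v_j\ge q_j\cdot v_j-\eta\},\qquad j\le3,$$
misses $H$. Let $K=\bar x+\{0,v_1,v_2,v_3\}$. By linear independence, we can choose $a\in L$ so that, for each $j\le3$,
$$a_j\cdot v_j=q_j\cdot v_j-\eta,\qquad a_i\cdot v_j>\max_{w\in A_i}w\cdot v_j\quad(1\le i\le m,\ i\ne j).$$
Any $t\in T(\bar x)$ with $t_j=q_j$ for $j\le3$ shows that $\bar x$ is a strict solution for $(T-a,K)$.

Now suppose that $K_n\to K$ and that $x_n\in I(T_n-a,K_n)$ converge to $\bar x$. By Lemma 2.3, $\{T_n(x_n)\}$ has a cluster point $t\in S(\bar x)$, and $\langle t-a,v_j\rangle\notin-\operatorname{int}C$ for $j\le3$. All coordinates of $\langle t-a,v_j\rangle$ other than the $j$th are negative, so $t_j\in Z_j$. Thus $(t_1,t_2,t_3)$ belongs to both $H$ and $Z_1\times Z_2\times Z_3$, a contradiction. □

**Example 5.3.** For $d,m\ge3$, Theorem 5.2 applies at $\bar x=0$ when every $T^i$ is the subdifferential of the Euclidean norm. For every approximating sequence, $(H_g)$ characterizes convergence of the solution sets on convex feasible sets. Yet no such sequence recovers all strict solutions of the linearly perturbed four-point problems.
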